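\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LC}{L_{\mathrm{CDE}}}

\begin{document}

\title{The Excess Rate of Successive Omniscience\\ with Packets of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the \emph{successive local omniscience} (SLO) and \emph{successive global omniscience} (SGO) problems of Heidarzadeh and Sprintson when the packet size is fixed in advance. In these problems, $\ell$ nested groups of users are served in $\ell$ rounds, and the sum-rates of the rounds are minimized lexicographically. If packets can be arbitrarily long, a linear program gives the optimum, and the total rate is at most twice that of one-round cooperative data exchange (CDE). We show that no constant bound holds for any fixed packet size. For zero-error codes, linear or not, the worst-case ratio of SGO to CDE is exactly $\ell$, and that of SLO lies between $\ell$ and $\ell+1$. If each round may be $1+\epsilon$ times as long as necessary, rounded up, the worst-case ratio for SGO is exactly $\sum_{l=0}^{\ell-1}(1+\epsilon)^{-l}$. For packets over any finite field and any $d\geq2$, we give explicit instances on which the linear program returns the rates $(d+1,0,\dots,0)$ and one round of rate $d+2$ serves everyone, but the true optimum is $(d+1,d,\dots,d)$. For linear codes with a fixed field and packet size and $n$ users, the worst-case ratio is $\Theta(\min\{\ell,\sqrt n\})$. For such codes with unsplit packets, the total rate is NP-hard to approximate within a factor of order $\sqrt n$.
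\end{abstract}

\section{Introduction}
In \emph{cooperative data exchange} (CDE)~\cite{RSS}, each of $n$ users starts with some of the $k$ packets in a set $X$. The users take turns on a lossless broadcast channel until all of them know $X$, and the aim is to transmit as little as possible. Over a large enough field, the minimum sum-rate is determined by cut-set constraints and can be computed efficiently~\cite{CW,MPRGR}.

Two-round versions, in which a preferred group is served first, were studied in~\cite{Chan,HYS}. Heidarzadeh and Sprintson~\cite{HS} extended them to $\ell$ nested groups, under the names \emph{successive local omniscience} (SLO) and \emph{successive global omniscience} (SGO). They solved both problems for arbitrary instances by a multi-objective linear program (MOLP), and computed the excess rate over CDE for two groups and randomly distributed packets. Later, Li and Gastpar~\cite{LG} gave a polynomial-time algorithm for SLO over large fields, and Ding, Sadeghi and Rakotoarivelo~\cite{DSR} showed how to find nested groups with no excess rate.

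All of these results let the field size or the block length grow with the instance. It is known that some growth is needed for exact optimality in a single round. Multicasting to $n$ receivers can require an alphabet of size $\Omega(\sqrt n)$~\cite{LL}. Over a small field, it is NP-hard to minimize the number of broadcasts~\cite{RCS}, or to decide whether one broadcast can be useful to all receivers~\cite{SHKS}. The loss in rate, however, is mild. If some user holds all of $X$, a union bound shows that a random linear code over $\F_q$ solves CDE with at most $\lceil\log_q n\rceil$ transmissions above the cut-set bound.

In this work, we ask whether the solution in~\cite{HS} likewise extends, at least approximately, to packets of a fixed size. It does not. Saving the last symbol of a round can force a code that is almost useless to the later groups, and this can happen in every round. We are not aware of earlier bounds on how the loss accumulates over rounds.

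\subsection{Our Contributions}
We consider deterministic, fixed-length, zero-error codes, and compare SLO and SGO with CDE at the same packet size. For every packet size, we show that the worst-case ratio of total rates is exactly $\ell$ for SGO, and between $\ell$ and $\ell+1$ for SLO. For SGO we also find the exact ratio when each round need only be within a factor $1+\epsilon$ of the shortest possible (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Over every finite field, we construct explicit instances on which the MOLP is accurate to within one packet for CDE, yet is wrong by a factor approaching $\ell$ for SLO and SGO (Theorem~\ref{thm:explicit}). These results allow nonlinear and interactive codes.

For linear codes, we prove an upper bound that does not depend on $\ell$ (Theorem~\ref{thm:linear}). For a fixed field and packet size, it shows that the worst-case ratio is $\Theta(\min\{\ell,\sqrt n\})$ (Theorem~\ref{thm:order}). For unsplit packets, we also show that order $\sqrt n$ is the best factor within which the total rate can be approximated in polynomial time, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

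\section{Problem Setup}
We follow the notation of~\cite{HS}. User $i\in N=\{1,\dots,n\}$ holds $X_i\subseteq X$ and \emph{misses} $\overline X_i\triangleq X\setminus X_i$. Every packet is held by some user, and we assume that $\Delta\triangleq\max_i|\overline X_i|\geq1$. The groups are $N_1\subsetneq\dots\subsetneq N_\ell=N$, with $1\in N_1$ and $|N_1|>1$. The \emph{level} of a user is the least $l$ such that $N_l$ contains it. Let $X^{(l)}\triangleq\cup_{i\in N_l}X_i$.

Fix integers $s\geq2$ and $t\geq1$. A \emph{chunk} is a symbol from an alphabet of size $s$, and a packet consists of $t$ chunks. A packet thus takes $q\triangleq s^t$ values. A \emph{code} is a fixed sequence of transmissions, divided into $\ell$ rounds. Each transmission is one chunk, is heard by all users, and is a function of its sender's packets and the earlier transmissions. In SLO, only users in $N_l$ transmit in round $l$, after which they must all know $X^{(l)}$. In SGO, anyone may transmit, and the users in $N_l$ must know $X$ after round $l$. Decoding must be correct for all values of the packets.

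Let $L_l$ be the number of transmissions in round $l$. The sum-rate of that round is $r^{(l)}\triangleq L_l/t$, and the \emph{length} of the code is $L\triangleq\sum_lL_l$. As in~\cite{HS}, a code is \emph{optimal} if $(L_1,\dots,L_\ell)$ is lexicographically smallest. Let $\LC$ be the least length of a one-round code, with the same $s$ and $t$, after which all users know $X$. By counting, $\LC\geq t\Delta$. A \emph{worst-case ratio} is a supremum over instances.

We also use a weaker form of priority. Given the first $l-1$ rounds of a code, let $o_l$ be the least length of a valid $l$th round that can follow them. For $\epsilon\geq0$, the code is \emph{$\epsilon$-greedy} if
\[
L_l\leq\lceil(1+\epsilon)o_l\rceil,\quad\forall\,1\leq l\leq\ell.
\]
Every optimal code is $0$-greedy.

When $s$ is a prime power, a code is \emph{linear} if each transmission is an $\F_s$-linear combination of the chunks that its sender initially holds. (Adding multiples of earlier transmissions gains nothing, since every user can subtract them.) An \emph{optimal linear code} is one that is lexicographically smallest among linear codes.

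Our examples are \emph{server instances}, meaning that $X_1=X$. In such an instance user $1$ can make all the transmissions, so SLO and SGO coincide. Both MOLPs in~\cite[Theorems~1 and~2]{HS} then give
\begin{equation}\label{eq:molp}
r^{(1)}+\dots+r^{(l)}=\max_{i\in N_l}|\overline X_i|,\quad\forall\,1\leq l\leq\ell.
\end{equation}
Indeed, the cuts that isolate one user require these rates, and assigning them to user $1$ satisfies every cut.

\section{Arbitrary Codes}
A small example shows the source of the loss. Take a server instance with one-bit packets $x_1,\dots,x_k$. For each $a$, a user of level $1$ misses only $x_a$. For each $a<b$, a user of level $a+1$ misses $x_a$ and $x_b$. A Hamming code serves everyone with $\lceil\log_2(k+1)\rceil$ bits. An optimal linear code, however, must begin with $x_1+\dots+x_k$. By induction, round $a+1$ must then send one bit in which $x_a$ has one coefficient and all of $x_{a+1},\dots,x_k$ have the other. This bit tells the later users nothing new. The length is therefore $k$, as if no coding were used.

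Theorems~\ref{thm:lower} and~\ref{thm:upper} determine how large the loss can be. Let
\[
\rho(\ell,\epsilon)\triangleq\sum_{l=0}^{\ell-1}(1+\epsilon)^{-l}.
\]

\begin{theorem}\label{thm:lower}
For any $s$, $t$, $\ell$, any $\epsilon\geq0$ and any $\delta>0$, there is a server instance with $\ell$ groups and $\Delta=2$ on which every $\epsilon$-greedy code has length
\[
L\geq(\rho(\ell,\epsilon)-\delta)\LC.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For any $s$, $t$ and any instance with $\ell$ groups:
\begin{enumerate}
\item[(i)] for every $\epsilon\geq0$, some $\epsilon$-greedy SGO code has length at most $\rho(\ell,\epsilon)\LC$;
\item[(ii)] an optimal SGO code has length at most $\ell\LC$, and an optimal SLO code has length at most $(\ell+1)\LC$.
\end{enumerate}
\end{theorem}

Since $\rho(\ell,0)=\ell$, an optimal SGO code can be essentially as long as solving CDE from scratch in every round. For $\epsilon>0$, the ratio $\rho(\ell,\epsilon)$ increases to $1+1/\epsilon$ as $\ell\to\infty$. Thus the loss does not come only from insisting on exact optimality. A tolerance of $10\%$ in each round still leaves a worst-case ratio of $11$ when $\ell$ is unrestricted.

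The instances in Theorem~\ref{thm:lower} are large, and on them the cut-set bound is loose even for CDE. The next result gives instances of polynomial size on which it is nearly tight for CDE.

\begin{theorem}\label{thm:explicit}
Let $s$ be a prime power. For any $t$, $\ell$ and $d\geq2$, there is an explicit server instance with $\ell$ groups, $k=2qd\ell+1$ packets and $n\leq k^2/2$ users, such that:
\begin{enumerate}
\item[(i)] the MOLP gives the sum-rates $(d+1,0,\dots,0)$;
\item[(ii)] a linear one-round code of sum-rate $d+2$ serves all users;
\item[(iii)] an optimal code has the sum-rates $(d+1,d,\dots,d)$, and so does an optimal linear code.
\end{enumerate}
\end{theorem}

On these instances, the first group saves at most one packet by being served first, and the total rises from at most $d+2$ packets to $d\ell+1$. As $d\to\infty$, the total approaches $\ell$ times the value given by the MOLP.

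\section{Linear Codes}
Theorem~\ref{thm:explicit} with $d=2$ gives a ratio of order $\sqrt n/q$. Since $\ell$ can be as large as $n-1$, Theorem~\ref{thm:upper} leaves room for a ratio of order $n$. For linear codes, the square root is the correct order.

\begin{theorem}\label{thm:linear}
For any prime power $s$, any $t$ and any instance, an optimal linear SLO or SGO code has length
\begin{equation}\label{eq:linear}
L\leq2t\Delta+\lceil\log_sn\rceil+1+\sqrt{\frac{2nt\Delta}{s-1}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:order}
Fix a prime power $s$ and an integer $t$. Consider instances with at most $n$ users and at most $\ell$ groups. For both SLO and SGO, the worst-case ratio of the length of an optimal linear code to that of a shortest linear CDE code is $\Theta(\min\{\ell,\sqrt n\})$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $t=1$, and fix a prime power $q=s$. It is NP-hard to distinguish server instances whose optimal linear codes have length $4$ from those whose optimal linear codes have length at least $\sqrt n/(2q)$.
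\end{theorem}

These results have three further consequences. First, the rates given by the MOLP are achieved by linear multicast codes for a large enough field and all suitably divisible $t$~\cite{HS,CW}. Dividing~\eqref{eq:linear} by $t$ and letting $t\to\infty$ shows that their total is at most $2\Delta$. Hence the ratio to CDE never exceeds $2$ in the model of~\cite{HS}.

Second, for unsplit packets, \eqref{eq:linear} gives a constant ratio once $q\geq n$, while Theorem~\ref{thm:explicit} rules one out if $q=o(\sqrt n)$. So packets of $\Theta(\log n)$ bits are necessary and sufficient for optimal linear codes to stay within a constant factor of CDE.

Third, by~\eqref{eq:linear} and $L\geq t\Delta$, the number $t\Delta$ estimates the length of an optimal linear code within a factor $O(\sqrt n)$. By Theorem~\ref{thm:hard}, for $t=1$ and a fixed field, no polynomial-time algorithm improves on this order unless $\mathrm P=\mathrm{NP}$.

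We have not determined where the ratio for SLO lies in $[\ell,\ell+1]$, or whether the $O(\sqrt n)$ bound holds for nonlinear codes. Our examples are worst-case instances, and do not bear on the results of~\cite{HS} for random packet distributions.

\section{Proofs}
\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}}
The lower bound reads a zero-error code as a graph coloring, following Witsenhausen~\cite{W}. It restricts the available colorings by taking a product with a large clique, an idea found in~\cite{GL}. In the other direction, we turn colorings into codes by a checksum in the style of~\cite{VT}. Let $\kappa\triangleq2t+1$.

\begin{lemma}\label{lem:checksum}
Suppose that the packets of a server instance are colored with $s^D$ colors. Then $D+\kappa$ transmissions serve all users who miss exactly two packets, of different colors.
\end{lemma}

\begin{IEEEproof}
View the value $x_v$ of packet $v$ as an integer in $[0,q)$, and its color $c_v$ as an integer in $[0,s^D)$. User $1$ sends
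\[
\sum_vx_v\bmod2q\quad\text{and}\quad\sum_vc_vx_v\bmod qs^D.
\]
There are at most $2q^2s^D\leq s^{D+\kappa}$ messages. Suppose that two inputs give the same message and differ only in packets $u$ and $v$, by $\alpha$ and $\beta$, where $c_u\neq c_v$. Since $|\alpha+\beta|<2q$, we get $\beta=-\alpha$. Since $|\alpha(c_u-c_v)|<qs^D$, we then get $\alpha=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma\triangleq\lceil(1+\epsilon)\kappa\rceil+1$. For a large integer $W$, put
\[
D\triangleq W+\ell\gamma,\qquad D_l\triangleq\lfloor W(1+\epsilon)^{-l}\rfloor\quad(1\leq l<\ell).
\]
The packets are indexed by the tuples $(a_1,\dots,a_{\ell-1},b)$, where $a_l$ takes $s^{D_l}$ values and $b$ takes $s^D$ values. Besides user $1$, there is one user for each pair of packets that differ in $b$, and it misses exactly that pair. Its level is the least $l$ for which the two packets differ in $a_l$, or $\ell$ if there is no such $l$. All levels are nonempty when $W$ is large.

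Coloring by $b$ in Lemma~\ref{lem:checksum} gives $\LC\leq D+\kappa$. Coloring by $a_l$ gives $o_l\leq D_l+\kappa$ for $l<\ell$, whatever was sent in the earlier rounds. An $\epsilon$-greedy code therefore has $L_l\leq(1+\epsilon)D_l+\gamma$ for $l<\ell$. Note that
\[
(1+\epsilon)^{1-l}+\epsilon\sum_{m=1}^{l-1}(1+\epsilon)^{-m}=1,
\]
and so $(1+\epsilon)D_l+\epsilon\sum_{m<l}D_m\leq W$. Thus, for $l<\ell$,
\begin{equation}\label{eq:budget}
\sum_{m\leq l}L_m\leq W+l\gamma+\sum_{m<l}D_m<D+\sum_{m<l}D_m.
\end{equation}

Let $F_l(v)$ be the transmissions of the first $l$ rounds when packet $v$ has value $1$ and all other packets have value $0$. If a user of level $l$ misses $\{u,v\}$, then $F_l(u)\neq F_l(v)$, because its own packets are the same in the two cases. Put $S_0\triangleq X$, and let $S_l$ be a largest subset of $S_{l-1}$ on which $F_l$ is constant. Then
\begin{equation}\label{eq:class}
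|S_l|\geq k\,s^{-(L_1+\dots+L_l)}.
\end{equation}

We claim that $a_1,\dots,a_l$ are constant on $S_l$ for every $l<\ell$. Assume this for $l-1$. Two packets of $S_l$ that differ in both $a_l$ and $b$ would be missed by a user of level $l$. Hence any two packets of $S_l$ that differ in $b$ agree in $a_l$. If $b$ were constant on $S_l$, then $|S_l|\leq k\,s^{-(D+D_1+\dots+D_{l-1})}$, contradicting~\eqref{eq:budget} and~\eqref{eq:class}. So some two packets of $S_l$ differ in $b$, and share their value of $a_l$. Any other packet of $S_l$ differs in $b$ from at least one of them, and thus has the same $a_l$. This proves the claim.

Two distinct packets of $S_\ell$ would now differ only in $b$, and would be missed by a user of level $\ell$. Hence $|S_\ell|=1$, and~\eqref{eq:class} gives
\[
L\geq\log_sk=D+\sum_{l<\ell}D_l\geq\rho(\ell,\epsilon)W.
\]
Since $\LC\leq W+\ell\gamma+\kappa$, the result follows for large $W$.
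\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix a CDE code $\Pi$ of length $\LC$.

(i) We spend the tolerance of each round on running $\Pi$. Let $u_l$ be the number of transmissions of $\Pi$ not yet made when round $l$ starts. If $l<\ell$ and $u_l>\lceil(1+\epsilon)o_l\rceil$, send a shortest valid round followed by the next $\lceil\epsilon o_l\rceil$ transmissions of $\Pi$. Let $j$ be the first round in which this rule does not apply. If $j<\ell$, send the rest of $\Pi$ and leave the later rounds empty. If $j=\ell$, send a shortest valid round, which has length $o_\ell\leq u_\ell$.

This code is $\epsilon$-greedy, and its length is at most $\LC+O_{j-1}$, where $O_l\triangleq o_1+\dots+o_l$. For $l<j$ we have
\[
(1+\epsilon)o_l<u_l\leq\LC-\epsilon O_{l-1},
\]
and so $O_l\leq(\LC+O_{l-1})/(1+\epsilon)$. By induction, $O_l\leq\LC\sum_{m=1}^l(1+\epsilon)^{-m}$. Taking $l=j-1\leq\ell-1$ gives the bound.

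(ii) An optimal code has $L_l=o_l$. In SGO, $\Pi$ is always a valid round, so $o_l\leq\LC$. In SLO, put $X^{(0)}\triangleq X_1$, and consider the following round. The users in $N_l$ send $X^{(l)}\setminus X^{(l-1)}$ uncoded, so that user $1$ knows $X^{(l)}$. User $1$ then sends everything that $\Pi$ would transmit if the packets outside $X^{(l)}$ were zero. This round is valid, so $o_l\leq t|X^{(l)}\setminus X^{(l-1)}|+\LC$. Summing over $l$ gives $L\leq t|\overline X_1|+\ell\LC\leq(\ell+1)\LC$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
The proof has two parts: explicit codes (Lemma~\ref{lem:codes}), and a rigidity property of all shortest rounds (Lemma~\ref{lem:rigid}). The instance has two sides, as in the standard bipartite graphs on which greedy coloring fails~\cite{J}.

Identify the packet values with $\F_q$, viewed as a vector space over $\F_s$. There is one packet $z$, and one packet $(l,\sigma,i,\alpha)$ for each $1\leq l\leq\ell$, $\sigma\in\{0,1\}$, $i\in\mathbb Z_d$ and $\alpha\in\F_q$. Define
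\begin{align*}
K_{l,\sigma,i}&\triangleq\{(l,\sigma,i,\alpha):\alpha\in\F_q\},\\
P_{l,\sigma}&\triangleq\{(l,\sigma,i,0):i\in\mathbb Z_d\},\\
J_{l,\sigma}&\triangleq\{z\}\cup\bigcup_{m>l}\ \bigcup_{i\in\mathbb Z_d}K_{m,1-\sigma,i}.
\end{align*}
A pair $\{u,v\}$ of distinct packets is \emph{admissible} for $(l,\sigma,i)$ if it lies in $K_{l,\sigma,i}\cup J_{l,\sigma}$ and meets $K_{l,\sigma,i}$. For each such pair there is a user of level $l$ who misses exactly
\begin{equation}\label{eq:missing}
\{u,v\}\cup\big(P_{l,\sigma}\setminus\{(l,\sigma,i,0)\}\big).
\end{equation}
User $1$ holds everything. A pair is admissible for at most one triple, so $n\leq1+\binom k2\leq k^2/2$. Each set~\eqref{eq:missing} has $d+1$ elements, so part~(i) follows from~\eqref{eq:molp}.

\begin{lemma}\label{lem:codes}
The instance has a linear code with sum-rates $(d+1,d,\dots,d)$, and a linear CDE code with sum-rate $d+2$.
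\end{lemma}

\begin{IEEEproof}
Let $e_i$, $i\in\mathbb Z_d$, be the standard basis of $\F_q^d$, and let $w_{i,\alpha}\triangleq e_i+\alpha e_{i+1}$. We use the following fact.

$(*)$ For each $i$, any two of the $q+1$ vectors $(1,0)$ and $(1,w_{i,\alpha})$, $\alpha\in\F_q$, together with the $d-1$ vectors $(1,e_j)$, $j\neq i$, form a basis of $\F_q\times\F_q^d$.

To see this, apply the linear map $(y,w)\mapsto(w_i,\sum_jw_j-y)$. It sends the independent vectors $(1,e_j)$, $j\neq i$, to zero. Since $d\geq2$, it sends the other $q+1$ vectors to $(0,-1)$ and $(1,\alpha)$, $\alpha\in\F_q$, which are pairwise independent.

For the first code, user $1$ sends the sum of all packets in round $1$. In addition, in each round $l\geq1$ it sends the vector $\sum_{\sigma,i,\alpha}x_{(l,\sigma,i,\alpha)}w_{i,\alpha}$. With respect to the sum and this vector, packet $(l,\sigma,i,\alpha)$ has coefficient column $(1,w_{i,\alpha})$, and each packet in $J_{l,\sigma}$ has column $(1,0)$. By $(*)$, all users of level $l$ decode.

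For the second code, let $f_0,f_1$ be the standard basis of $\F_q^2$. Give packet $(l,\sigma,i,\alpha)$ the column $(f_\sigma,w_{i,\alpha})$, and give $z$ the column $(f_0+f_1,0)$. The user in~\eqref{eq:missing} misses at most one packet of $J_{l,\sigma}$, and recovers it from the coordinate of $f_{1-\sigma}$. Its other missing packets have independent columns by $(*)$.
\end{IEEEproof}

Let $Y_0\triangleq X$ and $Y_l\triangleq J_{l,0}\cup J_{l,1}$. Thus $Y_l$ consists of $z$ and the packets whose first index exceeds $l$, and users of level $l$ miss only packets in $Y_{l-1}$. For a set $M$ of coordinates, an \emph{$M$-cube} is a set of $q^{|M|}$ words that agree outside $M$. The set $C$ in the next lemma need not be linear.

\begin{lemma}\label{lem:rigid}
Suppose that $C\subseteq\F_q^{Y_{l-1}}$ meets every $M$-cube in exactly one word, for every set $M$ of the form~\eqref{eq:missing} at level $l$. Then $C$ contains $q^{|Y_l|-1}$ words that agree outside $Y_l$.
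\end{lemma}

\begin{IEEEproof}
Take $x\in C$, $j\in Y_l\setminus\{z\}$ and $\beta\in\F_q$. It suffices to find $x'\in C$ with $x'_j=\beta$ that agrees with $x$ outside $\{j,z\}$. Repeating this step gives the coordinates in $Y_l\setminus\{z\}$ arbitrary values, without changing those outside $Y_l$.

Choose $\sigma$ with $j\in J_{l,\sigma}$, and write $J\triangleq J_{l,\sigma}$ and $P\triangleq P_{l,\sigma}$. The set $P\cup\{z\}$ has the form~\eqref{eq:missing}. Hence there is a unique $x'\in C$ with $x'_j=\beta$ that agrees with $x$ outside $P\cup\{j,z\}$. It remains to show that $x'_p=x_p$ for each $p=(l,\sigma,i,0)\in P$.

Fix such a $p$, and write $K\triangleq K_{l,\sigma,i}$. Delete the coordinates in $P\setminus\{p\}$, and let $\hat C$ and $\hat x$ be the images of $C$ and $x$. For every pair $\{u,v\}$ admissible for $(l,\sigma,i)$, the set $\hat C$ meets each $\{u,v\}$-cube exactly once. In particular, the space of punctured words has $q^2|\hat C|$ elements.

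For $u\in K\cup J$, let $Z_u$ be the set of words that differ from some word of $\hat C$ in coordinate $u$ and nowhere else. Since $u$ lies in an admissible pair, $Z_u$ is disjoint from $\hat C$ and has $(q-1)|\hat C|$ elements. If $\{u,v\}$ is admissible, then $Z_u\cap Z_v=\emptyset$, since a common word would give two words of $\hat C$ in one $\{u,v\}$-cube. Thus, for each $v\in J$, the sets $\hat C$, $Z_v$ and $Z_u$ ($u\in K$) are pairwise disjoint. Their sizes add up to
\[
\big(1+(q+1)(q-1)\big)|\hat C|=q^2|\hat C|,
\]
so they partition the space. It follows that $Z_v$ is the same set for all $v\in J$. In particular, $Z_j=Z_z$.

Let $y$ be $\hat x$ with coordinate $j$ set to $\beta$. Then $y\in\hat C\cup Z_j=\hat C\cup Z_z$, so some word of $\hat C$ agrees with $y$ outside $z$. This word is the image of a word $x''\in C$ with $x''_j=\beta$ that agrees with $x$ outside $(P\setminus\{p\})\cup\{j,z\}$. By uniqueness, $x''=x'$. Hence $x'_p=x_p$.
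\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:explicit}]
By Lemma~\ref{lem:codes}, it remains to show that an optimal code has the sum-rates $(d+1,d,\dots,d)$. We show by induction that its first $l$ sum-rates are as stated, and that there is a set $A_l$ of $q^{|Y_l|-1}$ inputs that agree outside $Y_l$ and produce the same first $l$ rounds. To start, let $A_0$ be the set of all $q^{|Y_0|}$ inputs.

View $A_{l-1}$ as a subset of $\F_q^{Y_{l-1}}$. Round $l$ divides it into at most $q^{r^{(l)}}$ classes, according to what is transmitted. Let $M$ be a set~\eqref{eq:missing} of level $l$. A class meets each $M$-cube at most once, or else the user who misses $M$ could not decode. So each class has at most $q^{|Y_{l-1}|-d-1}$ elements. Comparing with $|A_{l-1}|$ gives $r^{(1)}\geq d+1$, and $r^{(l)}\geq d$ for $l>1$.

By optimality and Lemma~\ref{lem:codes}, equality holds. Hence some class has exactly $q^{|Y_{l-1}|-d-1}$ elements, and so meets every such $M$-cube exactly once. Applying Lemma~\ref{lem:rigid} to this class gives $A_l$.
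\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:linear}--\ref{thm:hard}}
We prove Theorem~\ref{thm:linear} by estimating the number of optimal linear codes in two ways. The lower estimate uses a product of determinants, as in~\cite{KM}, and the minimum distance of generalized Reed--Muller codes.

\begin{lemma}[{\cite{KLP}}]\label{lem:rm}
Suppose that a polynomial over $\F_s$ has total degree at most $g=a(s-1)+b$, where $0\leq b<s-1$, and is nonzero at some point with coordinates in $\F_s$. Then it is nonzero on at least a fraction $(1-b/s)s^{-a}$ of such points.
\end{lemma}

This fraction is at least $s^{-g/(s-1)}$. Indeed, $s^{-b/(s-1)}$ is convex in $b$, and equals $1-b/s$ at $b=0$ and $b=s-1$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
First, we bring an optimal linear code to a normal form. Let $Q_0$ be the set of chunks of $X_1$. For $l\geq1$, let $Q_l$ be the set of chunks of $X^{(l)}$ in SLO, or of $X$ in SGO. The first $l$ rounds involve only chunks in $Q_l$. User $1$ learns $Q_l\setminus Q_{l-1}$ from round $l$. So that round contains $|Q_l\setminus Q_{l-1}|$ transmissions whose coefficients on $Q_l\setminus Q_{l-1}$ form an invertible matrix. Fix such a set in each round, and call its members \emph{basic}. There are $t|\overline X_1|\leq t\Delta$ basic transmissions in all.

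The chunks in $Q_0$ and the basic transmissions of the first $l$ rounds form a basis of the linear forms in $Q_l$. By subtracting basic transmissions, we can therefore replace each other transmission by a linear form in $Q_0$, sent by user $1$ in the same round. This preserves the span of the transmissions at the end of every round. Let these forms, in order, be the rows of a $T\times|Q_0|$ matrix $H^*$, and suppose that $T_l$ of them lie in the first $l$ rounds. Then $L\leq t\Delta+T$.

For a user $i$ of level $l$, consider the vectors in $\F_s^{Q_l}$ that vanish on its own chunks and are annihilated by the basic transmissions of the first $l$ rounds. Restriction to $Q_0$ is injective on this space. Let $U_i$ be the image, so that $\dim U_i\leq t\Delta$. User $i$ learns $Q_l$ by round $l$ if and only if the first $T_l$ rows define an injective map on $U_i$. In that case it knows $Q_0$, and it meets its later objectives from the basic transmissions alone.

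Call a $T\times|Q_0|$ matrix $H$ \emph{good} if it satisfies this injectivity condition for every user. Together with the basic transmissions, each good matrix gives a valid code with the same round lengths, and hence an optimal linear code. Let $\pi$ be the probability that a uniformly random matrix is good.

Next, we bound $\pi$ from below. Fix a basis of each $U_i$. For user $i$ of level $l$, apply the first $T_l$ rows of $H$ to this basis, and choose a minor of order $\dim U_i$ that is nonzero at $H=H^*$. The product of these minors has degree at most $nt\Delta$ in the entries of $H$. It is nonzero at $H^*$, and every matrix at which it is nonzero is good. By Lemma~\ref{lem:rm},
\begin{equation}\label{eq:pilower}
\pi\geq s^{-nt\Delta/(s-1)}.
\end{equation}

Now we bound $\pi$ from above. Let $H$ be good, with rows $h_1,\dots,h_T$, and suppose that $h_\tau$ lies in round $l$. Removing $h_\tau$ must destroy injectivity for some user of level $l$. Otherwise we could postpone $h_\tau$ to the next round, or drop it if $l=\ell$, contradicting optimality. So there is a vector $v_\tau\in\cup_iU_i$ with $h_\tau v_\tau\neq0$ and
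\begin{equation}\label{eq:triangle}
h_\nu v_\tau=0,\quad\forall\,\nu<\tau.
\end{equation}
By triangularity, $v_1,\dots,v_T$ are linearly independent.

Let $B\triangleq t\Delta+\lceil\log_sn\rceil$, so that $|\cup_iU_i|\leq s^B$. If $T\leq B$ we are done, so let $T=B+m$ with $m\geq1$. There are at most $s^{Bm}$ choices of independent vectors $v_{B+1},\dots,v_T$ in $\cup_iU_i$. For each choice, the equations~\eqref{eq:triangle} with $\tau>B$ impose
\[
\sum_{\tau=B+1}^{B+m}(\tau-1)=Bm+\frac{m(m-1)}2
\]
independent linear conditions on $H$. By the union bound, $\pi\leq s^{-m(m-1)/2}$. Comparing with~\eqref{eq:pilower} gives $m\leq1+\sqrt{2nt\Delta/(s-1)}$. Since $L\leq t\Delta+B+m$, this proves~\eqref{eq:linear}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}]
The proof of Theorem~\ref{thm:upper}(ii) preserves linearity, so the ratio is at most $\ell+1$. Every CDE code has length at least $t\Delta$, so the ratio is $O(\sqrt n)$ by~\eqref{eq:linear}.

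For the lower bound, let $\ell'\triangleq\min\{\ell,\lfloor\sqrt n/(4q)\rfloor\}$. If $\ell'=0$, then $\sqrt n<4q$, and it is enough that the ratio is at least $1$. Otherwise, apply Theorem~\ref{thm:explicit} with $d=2$ and $\ell'$ groups. The instance has at most $(4q\ell'+1)^2/2\leq13q^2\ell'^2\leq n$ users, and its ratio is at least $(2\ell'+1)/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
We use Theorem~\ref{thm:explicit} to amplify the coloring reduction of~\cite{LL,RCS}. It is NP-hard to decide whether a graph $G$ of maximum degree $4$ is $3$-colorable~\cite{GJS}. We may assume that $G$ has more than $64q^2$ edges and no isolated vertices. Form $\Gamma$ by adding $q-2$ vertices, each adjacent to all other vertices. Then $\chi(\Gamma)\leq q+1$ if and only if $G$ is $3$-colorable. In every case, $\chi(\Gamma)\leq q+3\leq q^2+q+1$.

Take the instance of Theorem~\ref{thm:explicit} with $d=2$ and $\ell=|E(\Gamma)|$. Add a packet for each vertex of $\Gamma$, and one more packet $y$. The old users hold all new packets. For each edge $uv$, add a user of level $1$ who misses only $\{u,v,y\}$. Then $64q^2<n\leq13q^2\ell^2+\ell<16q^2\ell^2$.

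A linear broadcast of length $m\geq3$ serves the new users if and only if the columns of $u$, $v$ and $y$ are independent for every edge $uv$. Equivalently, the column of $y$ is nonzero and, modulo this column, adjacent vertices receive distinct points of the projective space of $\F_q^{m-1}$. Such a broadcast exists if and only if $\chi(\Gamma)\leq(q^{m-1}-1)/(q-1)$. So length $4$ is always possible, and length $3$ is possible exactly when $G$ is $3$-colorable.

Each user holds all the old packets or all the new ones. Thus two broadcasts of equal length, one for each part, can be added symbol by symbol without affecting decoding. If $G$ is not $3$-colorable, the first round needs four transmissions, and by Theorem~\ref{thm:explicit}(ii) four transmissions serve everyone. An optimal linear code then has length $4$.

If $G$ is $3$-colorable, the sum-rates $(3,2,\dots,2)$ are achievable. They are optimal by Theorem~\ref{thm:explicit}(iii), since setting the new packets to zero turns any code into one for the old instance. The length is then $2\ell+1>\sqrt n/(2q)$.
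\end{IEEEproof}

\end{document}
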